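\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\Vert#1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A rank theorem for inequality systems: RCPLD characterizes piecewise smooth linearizability, with applications to parametric and bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
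\maketitle

\begin{abstract}
The relaxed constant positive linear dependence constraint qualification (RCPLD) holds for every linear system whose parameter enters only the right-hand side. We show that, up to a change of variables, there are no other examples. More precisely, a parametric system of smooth inequalities and equations satisfies RCPLD if and only if a local piecewise smooth bi-Lipschitz transformation turns it into its linearization, simultaneously for all parameters and all right-hand sides. This is also equivalent to topological linearizability of all subsystems. In general, the transformation can neither be smooth nor preserve the active constraints. The proof rests on a nonlinear Fourier--Motzkin elimination along generic directions. As applications, we determine the homotopy type of perturbed feasible sets, represent optimal value functions as finite maxima of smooth functions, and transform bilevel problems whose solution mapping is inner semicontinuous and satisfies RCPLD into problems with a linear lower level.
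\end{abstract}

\noindent\textbf{MSC:} 49J53, 58C25, 90C30, 90C31

\section{Introduction}

By the constant rank theorem, a smooth system of equations can be transformed into its linearization, for all right-hand sides at once, precisely when its Jacobian has locally constant rank. The purpose of this paper is to prove such a theorem for systems that contain inequalities. We consider
\begin{equation}\label{eq:Gamma}
\Gamma(x,b):=\left\{y\in\R^m\,\middle|\,
\begin{aligned}h_i(x,y)&\le b_i&&i\in I\\ h_i(x,y)&=b_i&&i\in J\end{aligned}\right\},
\qquad \Gamma(x):=\Gamma(x,0),
\end{equation}
where $h\colon\R^n\times\R^m\to\R^p$ is continuously differentiable and $I,J$ partition $\{1,\dots,p\}$.

Our starting point is the work of \citet{MM}. They show that RCPLD, a condition due to \citet{AHSSa}, yields a parametric error bound called R-regularity, provided that $\Gamma$ is inner semicontinuous, or locally bounded with convex data. They apply this to solution mappings by treating the objective function as one more constraint. Their model case is the problem
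\begin{equation}\label{eq:model}
\min_z\{a_0^\top z\mid Az\le c(x)\},
\end{equation}
for which RCPLD is automatic, and they stress that nonlinear problems are covered as well. This leads to the question of how far a problem satisfying RCPLD can be from \eqref{eq:model}.

We show that the difference lies entirely in the choice of coordinates. According to Theorem~\ref{thm:main}, RCPLD holds if and only if piecewise smooth substitutions $b=\beta(x,c)$ and $y=\Psi(x,c,z)$ transform \eqref{eq:Gamma} into the linear system with the fixed matrix $A=\nabla_yh(\bar x,\bar y)$ and right-hand side $c$. The substitution $\beta$ is explicit, and it decides which perturbed systems are locally solvable. Theorem~\ref{thm:LP} is the corresponding statement for optimization problems.

Let us relate this to earlier work. Under the linear independence constraint qualification, the inverse function theorem provides a smooth linearization; see \citet[Theorem~2.1]{JHHZ} for a recent global consequence. Under the Mangasarian--Fromovitz constraint qualification (MFCQ), \citet{GJR} prove that compact feasible sets are manifolds with boundary whose homeomorphism type survives small perturbations. Under the constant rank constraint qualification (CRCQ) of \citet{Janin}, \citet{Lu} obtains a continuity property of Aubin type and piecewise smoothness of the projection onto $\Gamma(x)$. The same paper shows that, in the absence of parameters, the feasible set has another description which satisfies MFCQ. Reductions of this kind are now available under weaker conditions, see \citet{AHMR,ARS}. They describe a single feasible set, and they do not persist under perturbations because an inequality that acts as an equation for one right-hand side need not do so for the next. Under RCPLD, nearby feasible sets may be empty, change their dimension, or collapse at different rates in different directions. We are not aware of an earlier normal form for such families, even under CRCQ.

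Section~\ref{sec:pre} collects notation and a reformulation of RCPLD. Section~\ref{sec:lin} contains the linearization theorem and two examples that mark its limits. Section~\ref{sec:app} treats parametric and bilevel optimization, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

\subsection{Basic notation}

The symbols $\dom\Gamma$ and $\gph\Gamma$ refer to the mapping $x\mapsto\Gamma(x)$. For $u\in\R^p$, let $\rho(u)$ be the largest of the numbers $0$, $u_i$ ($i\in I$), and $|u_i|$ ($i\in J$). Thus $y\in\Gamma(x,b)$ means $\rho(h(x,y)-b)=0$. The mapping $\Gamma$ is \emph{R-regular} at $(\bar x,\bar y)$ w.r.t.\ $\Omega\subset\R^n$ if there is $\kappa>0$ with $\dist(y,\Gamma(x))\le\kappa\rho(h(x,y))$ for all $(x,y)$ near $(\bar x,\bar y)$ with $x\in\Omega$. It is \emph{inner semicontinuous} there w.r.t.\ $\Omega$ if $\dist(\bar y,\Gamma(x))\to0$ as $x\to\bar x$ in $\Omega$.

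In all local statements, we use the following normalization.

\begin{assumption}
We fix $(\bar x,\bar y)\in\gph\Gamma$ and a set $\Omega\subset\R^n$ containing $\bar x$. After deleting the inactive inequalities and translating, we have $(\bar x,\bar y)=(0,0)$ and $h(0,0)=0$.
\end{assumption}

A \emph{germ} is a map defined near the origin and vanishing there. ``Small'' means ``in a sufficiently small neighborhood of the origin''. A germ is \emph{piecewise smooth}, or $PC^1$, if it is a continuous selection of finitely many $C^1$ germs. Such germs are Lipschitz, and the class is closed under composition, maxima, and minima, see \citet[Chapter~4]{Scholtes}. A germ $v=\psi(\omega,z)$ is a \emph{change of variables} with parameter $\omega$ if $(\omega,z)\mapsto(\omega,\psi(\omega,z))$ is a homeomorphism between neighborhoods of the origin. We call it Lipschitz or $PC^1$ if this homeomorphism \emph{and its inverse} have the respective property.

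For real functions, we write $\alpha\asymp\alpha'$ on a set if there is $C\ge1$ such that, at each small point of this set, $\alpha=t\alpha'$ for some $t\in[1/C,C]$. In particular, the signs agree. This relation is preserved by finite minima and maxima, and by sums of terms of the same sign.

Let $A:=\nabla_yh(0,0)\in\R^{p\times m}$ have the rows $a_i^\top$, and put
\[
P(c):=\{z\in\R^m\mid\rho(Az-c)=0\},\qquad D:=\{c\in\R^p\mid P(c)\ne\varnothing\}.
\]
The set $D$ is a polyhedral cone, and $\Pi_D$ denotes the Euclidean projection onto it. We use two standard facts.
\begin{itemize}
\item[(P1)] There is $\kappa>0$ with $\dist(z,P(c))\le\kappa\rho(Az-c)$ for all $c\in D$ and $z\in\R^m$, see \citet{Hoffman}.
\item[(P2)] The projection of $z$ onto $P(c)$ is a continuous piecewise linear function of $(c,z)\in D\times\R^m$. Indeed, by the optimality conditions, its graph is a finite union of polyhedral cones.
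\end{itemize}
A \emph{selection of $P$} is a continuous piecewise linear map $w\colon\R^p\to\R^m$ with $w(0)=0$ and $w(c)\in P(c)$ for all $c\in D$. For example, one may take the element of least norm in $P(\Pi_Dc)$.

\begin{lemma}\label{lem:dep}
Let $\xi_1,\dots,\xi_k,\zeta$ be real $C^1$ germs in $(\omega,v)$, and let $Q$ be a set of parameters $\omega$. Suppose that the vectors $\nabla_v\xi_j(0,0)$ are linearly independent, and that $\nabla_v\zeta\in\spn\{\nabla_v\xi_1,\dots,\nabla_v\xi_k\}$ at all small $(\omega,v)$ with $\omega\in Q$. Then there is a $C^1$ germ $\Phi$ with $\zeta(\omega,v)=\Phi(\omega,\xi(\omega,v))$ for all small $(\omega,v)$ with $\omega\in Q$.
\end{lemma}
\begin{proof}
Complete $(\omega,\xi)$ to $C^1$ coordinates $(\omega,\xi,\xi')$. For $\omega\in Q$, the derivative of $\zeta$ w.r.t.\ $\xi'$ vanishes. Define $\Phi$ by setting $\xi'=0$.
\end{proof}

\subsection{RCPLD and balanced index sets}

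We use the parametric version of RCPLD from \citet[Definition~2.3]{MM}.

\begin{definition}
RCPLD holds at the origin w.r.t.\ $\Omega$ if there is $B\subset J$ such that
\begin{itemize}
\item[(i)] $(a_i)_{i\in B}$ is a basis of $\spn\{a_i\mid i\in J\}$,
\item[(ii)] $(\nabla_yh_i(x,y))_{i\in J}$ has rank $|B|$ for all small $(x,y)$ with $x\in\Omega$, and
\item[(iii)] whenever $K\subset I$ and $\sum_{i\in K\cup B}\lambda_ia_i=0$ for some $\lambda\neq0$ with $\lambda_K\ge0$, the family $(\nabla_yh_i(x,y))_{i\in K\cup B}$ is linearly dependent for all small $(x,y)$ with $x\in\Omega$.
\end{itemize}
\end{definition}

A \emph{relation} of a family $(g_r)_{r\in T}$ of vectors is a vector $\lambda$ with $\sum_r\lambda_rg_r=0$. The family is \emph{balanced} if it has a relation with all entries positive. A set $K\subset I$ is \emph{balanced modulo $J$} if $(a_i)_{i\in K\cup J}$ has a relation with $\lambda_i>0$ for all $i\in K$. This includes $K=\varnothing$.

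The ``only if'' part of the next lemma is a parametric form of the fact that RCPLD implies constant rank of the subspace component, see \citet{AHSSb}, applied to subsystems.

\begin{lemma}\label{lem:bal}
RCPLD holds w.r.t.\ $\Omega$ if and only if, for each $K$ that is balanced modulo $J$, the family $(\nabla_yh_i(x,y))_{i\in K\cup J}$ has the same rank for all small $(x,y)$ with $x\in\Omega$.
\end{lemma}
\begin{proof}
Assume the rank condition and choose $B$ as in (i). The case $K=\varnothing$ gives (ii). In the situation of (iii), the set $K':=\{i\in K\mid\lambda_i>0\}$ is balanced modulo $J$, and $(a_i)_{i\in K'\cup J}$ has rank less than $|K'|+|B|$. Hence the gradients indexed by $K'\cup B$ remain dependent.

Conversely, assume RCPLD, and let $K$ be balanced modulo $J$. Let $N$ be the space of relations of $(a_i)_{i\in K\cup B}$. The polyhedral cone $\{\lambda\in N\mid\lambda_K\ge0\}$ is pointed by (i), and it spans $N$. So $N$ has a basis of unit vectors $\lambda^1,\dots,\lambda^k$ which generate extreme rays of this cone. Put $K_j:=\{i\in K\mid\lambda^j_i>0\}$. By extremality, $\lambda^j$ is the only relation of $(a_i)_{i\in K_j\cup B}$ up to scaling. By (iii), the family $(\nabla_yh_i(x,y))_{i\in K_j\cup B}$ has a unit relation, and by compactness this relation approaches $\{\pm\lambda^j\}$ as $(x,y)\to0$ with $x\in\Omega$. We obtain $k$ independent relations of $(\nabla_yh_i(x,y))_{i\in K\cup B}$. Thus the rank of this family does not increase locally, and it cannot decrease locally. By (i) and (ii), adding the indices from $J\setminus B$ does not change the span.
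\end{proof}

\section{Linearization of parametric constraint systems}\label{sec:lin}

\begin{definition}
System \eqref{eq:Gamma} is \emph{topologically linearizable} w.r.t.\ $\Omega$ if there are changes of variables $b=\beta(x,c)$, with parameter $x$, and $y=\Psi(x,c,z)$, with parameter $(x,c)$, such that
\[
\Psi(x,c,z)\in\Gamma(x,\beta(x,c))\quad\Longleftrightarrow\quad z\in P(c)
\]
for all small $(x,c,z)$ with $x\in\Omega$. It is \emph{Lipschitz} or \emph{$PC^1$ linearizable} if both changes of variables can be chosen in the respective class.
\end{definition}

Our main result reads as follows.

\begin{theorem}\label{thm:main}
The following statements, all understood w.r.t.\ $\Omega$, are equivalent.
\begin{itemize}
\item[(a)] RCPLD holds at the origin.
\item[(b)] System \eqref{eq:Gamma} is $PC^1$ linearizable.
\item[(c)] System \eqref{eq:Gamma} is Lipschitz linearizable.
\item[(d)] For each $K\subset I$, the subsystem indexed by $K\cup J$ is topologically linearizable.
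\end{itemize}
\end{theorem}

Most of the work goes into (a)$\Rightarrow$(b), which occupies the next two subsections. The proof is completed in Section~\ref{sec:nec}.

\subsection{A nonlinear Fourier--Motzkin elimination}

We eliminate one variable at a time by pairing its lower and upper bounds, as in the classical method for linear systems \citep[Section~12.2]{Schrijver}. RCPLD itself does not survive this operation. For instance, the vertical width of a curved strip $b_1\le h_1(y)\le b_2$ is comparable to $b_2-b_1$, but it need not be constant along the strip. We therefore work with a weaker property that does survive.

Let $Q$ be a set of parameters $\omega$ in a Euclidean space, and let $R$ be a finite nonempty index set. For $r\in R$, let $\sigma_r(\omega,v)$, $v\in\R^k$, and $\gamma_r(\omega)$ be real $C^1$ germs with $\gamma_r\ge0$ on $Q$. Put
\[
g_r:=\nabla_v\sigma_r(0,0),\qquad \ell_r(\omega,z):=\gamma_r(\omega)+g_r^\top z.
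\]

\begin{definition}
A \emph{leaf equation} for $T\subset R$ is a vector-valued $C^1$ germ $\eta(\omega,v)$ with two properties:
\begin{itemize}
\item the vectors $\nabla_v\eta_j(0,0)$ form a basis of $\spn\{g_r\mid r\in T\}$;
\item for each $r\in T$, we have $\sigma_r\asymp\gamma_r$ on $\{(\omega,v)\mid\omega\in Q,\ \eta(\omega,v)=0\}$.
\end{itemize}
If the span is trivial, then $\eta$ has no components and imposes no restriction. The system $(\sigma_r,\gamma_r)_{r\in R}$ is \emph{admissible} if every $T$ for which $(g_r)_{r\in T}$ is balanced has a leaf equation.
\end{definition}

The direction of elimination has to be generic in the sense of the next lemma. The lemma is a variant of the known description of generic hyperplane sections of a family of lines (Dilworth truncation), see \citet{Lovasz}. We include a direct proof.

\begin{lemma}\label{lem:gen}
Let $g_r\in\R^k\setminus\{0\}$, $r\in R$. There is a unit vector $d$ with $g_r^\top d\ne0$ for all $r$ and with the following property. Put $n_r:=g_r/(g_r^\top d)$ and $G_e:=n_r-n_s$ for $e=(r,s)$, and let $\Lambda(E):=\spn\{G_e\mid e\in E\}$. Then each nonempty $E\subset R\times R$ satisfies at least one of these conditions:
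\begin{itemize}
\item[(G1)] $E$ has a partition into nonempty sets $E_1,E_2$ with $\Lambda(E)=\Lambda(E_1)\oplus\Lambda(E_2)$;
\item[(G2)] $n_r-n_s\in\Lambda(E)$ for any two indices $r,s$ that occur in members of $E$.
\end{itemize}
\end{lemma}
\begin{proof}
The minors of the matrix with columns $G_e$, $e\in R\times R$, are homogeneous rational functions of $d$. Choose a unit vector $d$ at which all $g_r^\top d$, and all minors that do not vanish identically, are nonzero. Then every subfamily of $(G_e)$ has constant rank near $d$.

Fix $E$ and $\nu\in\Lambda(E)^\perp$. For $e=(r,s)\in E$, put $\alpha_e:=\nu^\top n_r=\nu^\top n_s$. Let $\mu$ be a relation of $(G_e)_{e\in E}$. Since the rank is constant, $\mu$ extends to a relation which depends smoothly on $d$. The derivative of $n_r$ w.r.t.\ $d$ in a direction $\xi$ is $-(n_r^\top\xi)n_r$. We differentiate $\sum_e\mu_eG_e=0$ in direction $\xi$ and take the inner product with $\nu$. The terms containing derivatives of $\mu$ drop out, and we find
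\[
\sum\nolimits_{e\in E}\alpha_e\mu_e\,G_e^\top\xi=0\qquad\text{for all }\xi.
\]
Hence $(\alpha_e\mu_e)_{e\in E}$ is again a relation. By iteration, so is $(\theta(\alpha_e)\mu_e)_{e\in E}$ for every polynomial $\theta$.

Suppose that $e\mapsto\alpha_e$ is nonconstant for some $\nu$, and let $E_1$ be one of its level sets. By interpolation, the restriction of every relation to $E_1$ is a relation, which gives (G1). Otherwise, for each $\nu\in\Lambda(E)^\perp$, the number $\nu^\top n_r$ is the same for all $r$ occurring in $E$. This is (G2).
\end{proof}

The last step of the next proof matches two bands between Lipschitz graphs whose widths are comparable. This device is familiar from Lipschitz geometry, see e.g.\ \citet{Valette}.

\begin{proposition}\label{prop:FM}
For each admissible system, there is a $PC^1$ change of variables $v=\psi(\omega,z)$ such that
\[
\min_{r\in R}\sigma_r(\omega,\psi(\omega,z))\asymp\min_{r\in R}\ell_r(\omega,z)\qquad\text{for }\omega\in Q.
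\]
\end{proposition}
\begin{proof}
We use induction on $k$. If $g_r=0$, then admissibility for $T=\{r\}$ gives $\sigma_r\asymp\gamma_r=\ell_r$ for $\omega\in Q$ and all small $v$. Such indices impose no condition on $\psi$, so we delete them. If no index remains, in particular if $k=0$, we take $\psi(\omega,z):=z$. Otherwise, choose $d$ by Lemma~\ref{lem:gen}. After applying the same orthogonal transformation to $v$ and $z$, we may assume that $d$ is the last unit vector. Write $v=(v',v_k)$, $z=(z',z_k)$, and $g_r=(g_r',g_{rk})$.

\emph{Step 1: bounds for the last variable.}
Let $R_\pm:=\{r\mid\pm g_{rk}>0\}$. Solve $\sigma_r=0$ by $v_k=q_r(\omega,v')$ and $\ell_r=0$ by $z_k=\hat q_r(\omega,z')$. These are $C^1$ germs, and the mean value theorem gives
\begin{equation}\label{eq:bounds}
\sigma_r\asymp\pm(v_k-q_r),\qquad\ell_r\asymp\pm(z_k-\hat q_r)\qquad(r\in R_\pm).
\end{equation}
Put $L:=\max_{r\in R_+}q_r$ and $U:=\min_{s\in R_-}q_s$, and define $\hat L,\hat U$ in the same way. If $R_-=\varnothing$, then $\min_r\sigma_r\asymp v_k-L$ and $\min_r\ell_r\asymp z_k-\hat L$. In this case,
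\[
\psi(\omega,z):=\bigl(z',\,z_k-\hat L(\omega,z')+L(\omega,z')\bigr)
\]
has the required properties. The case $R_+=\varnothing$ is symmetric. From now on, both sets are nonempty.

\emph{Step 2: the reduced system is admissible.}
For $e=(r,s)\in R_+\times R_-$, put
\[
\sigma_e(\omega,v'):=q_s(\omega,v')-q_r(\omega,v'),\qquad
\gamma_e:=\gamma_r/|g_{rk}|+\gamma_s/|g_{sk}|.
\]
We identify $d^\perp$ with $\R^{k-1}$. Since $\nabla_{v'}q_r(0,0)=-g_r'/g_{rk}$, we have $\nabla_{v'}\sigma_e(0,0)=G_e$ and $\ell_e=\hat q_s-\hat q_r$.

Let $E\subset R_+\times R_-$ be nonempty with $(G_e)_{e\in E}$ balanced. We construct a leaf equation for $E$ by induction on $|E|$. In case (G1), both subfamilies are balanced because the sum is direct. Stacking leaf equations for $E_1$ and $E_2$ gives one for $E$.

In case (G2), let $T$ be the set of indices occurring in $E$. From $G_{(r,s)}=g_r/|g_{rk}|+g_s/|g_{sk}|$ we see that $(g_r)_{r\in T}$ is balanced. So $T$ has a leaf equation. Fix $r_0\in T$. By (G2),
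\[
\spn\{g_r\mid r\in T\}=\Lambda(E)\oplus\R n_{r_0}.
\]
After multiplication by a constant invertible matrix, the leaf equation has the form $(\eta',\eta_0)$, where $\nabla_v\eta_0(0,0)=n_{r_0}$ and the $v$-gradients of the components of $\eta'$ at the origin form a basis of $\Lambda(E)$. Solve $\eta_0=0$ by $v_k=\zeta(\omega,v')$, and set
\[
\tilde\eta(\omega,v'):=\eta'(\omega,v',\zeta(\omega,v')).
\]
As $\Lambda(E)\subset d^\perp$, this substitution does not change the $v'$-gradients at the origin. If $\omega\in Q$ and $\tilde\eta(\omega,v')=0$, then $(v',\zeta(\omega,v'))$ solves the leaf equation for $T$. For $e=(r,s)\in E$, \eqref{eq:bounds} now gives $\zeta-q_r\asymp\gamma_r\ge0$ and $q_s-\zeta\asymp\gamma_s\ge0$. Adding these yields $\sigma_e\asymp\gamma_e$. Thus $\tilde\eta$ is a leaf equation for $E$.

\emph{Step 3: lifting the change of variables.}
The induction hypothesis provides a $PC^1$ change of variables $v'=\psi'(\omega,z')$ for the reduced system. Put
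\[
W:=(U-L)/2,\quad M:=(U+L)/2,\quad \hat W:=(\hat U-\hat L)/2,\quad \hat M:=(\hat U+\hat L)/2,
\]
where $W,M$ are evaluated at $(\omega,\psi'(\omega,z'))$ and $\hat W,\hat M$ at $(\omega,z')$. Since $2W=\min_e\sigma_e$ and $2\hat W=\min_e\ell_e$, we have $W\asymp\hat W$ for $\omega\in Q$, with some constant $C>1$. Using the median of three numbers, define
\[
\tau_\delta(t):=\sgn(t)\med\{|t|/C,\ |t|+\delta,\ C|t|\}.
\]
This function is continuous and piecewise linear in $(\delta,t)$. For each $\delta\in\R$, it is an odd bijection of $\R$ with slopes in $[1/C,C]$, and its inverse is $\tau_{-\delta}$. Therefore
\[
\psi(\omega,z):=\bigl(\psi'(\omega,z'),\ M+\tau_{W-\hat W}(z_k-\hat M)\bigr)
\]
is a $PC^1$ change of variables. With $t:=z_k-\hat M$ and $\tau:=\tau_{W-\hat W}$, \eqref{eq:bounds} gives
\[
\min_r\sigma_r(\omega,\psi(\omega,z))\asymp W-\tau(|t|),\qquad
\min_r\ell_r(\omega,z)\asymp\hat W-|t|.
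\]
Let $\omega\in Q$. If $\hat W>0$, then $\tau(\hat W)=W$, and the bounds on the slopes show $W-\tau(|t|)\asymp\hat W-|t|$. If $\hat W\le0$, the same relation follows by adding the nonpositive terms $W\asymp\hat W$ and $-\tau(|t|)\asymp-|t|$.
\end{proof}

\subsection{Linearizability under RCPLD}

In this subsection, RCPLD holds at the origin w.r.t.\ $\Omega$. We first linearize around a variable feasible point $w$, which we treat as an additional parameter. Let
\[
Q:=\{\omega=(x,b,w)\mid x\in\Omega,\ w\in\Gamma(x,b)\}.
\]

\begin{proposition}\label{prop:base}
There is a $PC^1$ change of variables $y=\psi(\omega,z)$ with
\[
\rho\bigl(h(x,\psi(\omega,z))-b\bigr)\asymp\rho\bigl(h(x,w)-b+Az\bigr)\qquad\text{for }\omega\in Q.
\]
\end{proposition}
\begin{proof}
Choose a matrix $Z$ whose rows complete $(a_i)_{i\in B}$ to a basis of $\R^m$. We apply the $C^1$ change of variables $y\mapsto(h_B(x,y),Zy)$ to $y$ and $w$, and its $y$-derivative at the origin to $z$. So we may assume $y=(u,v)$ and $h_B(x,u,v)=u$. By (ii), $h_J(x,u,v)$ does not depend on $v$ for $x\in\Omega$. For $\omega\in Q$, it follows that $w=(b_B,w_v)$ and $h_J(x,b_B,v)=b_J$ for all small $v$. For $i\in I$, put
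\[
\sigma_i(\omega,v):=b_i-h_i(x,b_B,v),\qquad\gamma_i(\omega):=b_i-h_i(x,w).
\]
On $Q$, we have $\gamma_i(\omega)=\sigma_i(\omega,w_v)\ge0$.

This system is admissible. Indeed, if $(g_i)_{i\in K}$ is balanced, then $K$ is balanced modulo $J$. By Lemma~\ref{lem:bal}, the family $(\nabla_v\sigma_i)_{i\in K}$ has constant rank for $\omega\in Q$. Choose $K_0\subset K$ such that $(g_i)_{i\in K_0}$ is a basis of $\spn\{g_i\mid i\in K\}$, and let $\eta:=(\sigma_i-\gamma_i)_{i\in K_0}$. For $\omega\in Q$, the equation $\eta=0$ means $\sigma_{K_0}(\omega,v)=\sigma_{K_0}(\omega,w_v)$. By Lemma~\ref{lem:dep}, it implies $\sigma_i(\omega,v)=\gamma_i(\omega)$ for all $i\in K$.

Write $z=(z_u,z_v)$. For $\omega\in Q$, we have
\begin{align*}
\rho\bigl(h(x,b_B+z_u,v)-b\bigr)&\asymp\norm{z_u}+\max\{0,-\min\nolimits_i\sigma_i(\omega,v)\},\\
\rho\bigl(h(x,w)-b+Az\bigr)&\asymp\norm{z_u}+\max\{0,-\min\nolimits_i\ell_i(\omega,z_v)\}.
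\end{align*}
To see this, note that each left-hand side is at least $\norm{z_u}_\infty$, is Lipschitz in $z_u$, and equals the last term on the right when $z_u=0$. Hence $\psi(\omega,z):=(b_B+z_u,\psi_0(\omega,z_v))$ has the required properties, where $\psi_0$ comes from Proposition~\ref{prop:FM}. If $I=\varnothing$, we take $\psi_0(\omega,z_v):=z_v$.
\end{proof}

As a tool, we record an error bound of the kind obtained in \citet[Theorem~3.6]{MM}, together with a retraction that realizes it.

\begin{corollary}\label{cor:retr}
There are $\kappa>0$ and a continuous map $\pi$, defined for small $(\omega,y)\in Q\times\R^m$, such that $\pi(\omega,y)\in\Gamma(x,b)$ and $\norm{\pi(\omega,y)-y}\le\kappa\rho(h(x,y)-b)$.
\end{corollary}
\begin{proof}
Write $y=\psi(\omega,z)$, and let $\hat z$ be the projection of $z$ onto $P(b-h(x,w))$. This polyhedron contains $0$, so $\hat z$ is small. Put $\pi(\omega,y):=\psi(\omega,\hat z)$. The claims follow from (P1), (P2), Proposition~\ref{prop:base}, and the Lipschitz continuity of $\psi$.
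\end{proof}

We now let the base point depend on the right-hand side. The resulting theorem contains the implication (a)$\Rightarrow$(b).

\begin{theorem}\label{thm:lin}
Let $w(\cdot)$ be any selection of $P$. Then
\begin{equation}\label{eq:beta}
\beta(x,c):=c+h(x,w(c))-Aw(c)
\end{equation}
is a $PC^1$ change of variables. Moreover, there are a $PC^1$ change of variables $y=\Psi(x,c,z)$ and an arbitrarily small open neighborhood $V$ of $0\in\R^m$ such that the following holds for all small $(x,c,z)$ with $x\in\Omega$.
\begin{itemize}
\item[(a)] If $c\in D$, then $w(c)\in\Gamma(x,\beta(x,c))\cap V$ and
\[
\rho\bigl(h(x,\Psi(x,c,z))-\beta(x,c)\bigr)\asymp\rho(Az-c).
\]
\item[(b)] If $c\notin D$, then $\Gamma(x,\beta(x,c))\cap V=\varnothing$.
\end{itemize}
\end{theorem}
\begin{proof}
Near the origin, $\Delta(x,y):=h(x,y)-Ay$ has an arbitrarily small Lipschitz constant w.r.t.\ $y$. By the contraction principle, $\beta(x,c)=c+\Delta(x,w(c))$ is a change of variables. For each linear piece $w^j$ of $w$, the map $(x,c)\mapsto(x,c+\Delta(x,w^j(c)))$ is a local $C^1$ diffeomorphism. The inverse of $(x,c)\mapsto(x,\beta(x,c))$ is a continuous selection of the inverses of these maps, so it is $PC^1$.

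Abbreviate $b:=\beta(x,c)$. By \eqref{eq:beta},
\begin{equation}\label{eq:slack}
h(x,w(c))-b=Aw(c)-c.
\end{equation}
For $x\in\Omega$ and $c\in D$, this shows $(x,b,w(c))\in Q$. Proposition~\ref{prop:base} now gives (a) with
\[
\Psi(x,c,z):=\psi\bigl((x,b,w(c)),\,z-w(c)\bigr).
\]

To prove (b), suppose that $\Gamma(x,b)$ contains a small point $y$. The function $c\mapsto\rho(Aw(c)-c)$ is Lipschitz, with constant $\kappa'$ say, and it vanishes on $D$. By \eqref{eq:slack} and Corollary~\ref{cor:retr}, the point $\hat y:=\pi((x,b,y),w(c))\in\Gamma(x,b)$ satisfies
\[
\norm{\hat y-w(c)}\le\kappa\kappa'\dist(c,D).
\]
Put $\hat c:=b-\Delta(x,\hat y)$. Then $A\hat y-\hat c=h(x,\hat y)-b$, so $\hat c\in D$. If the neighborhoods are small enough, we obtain
\[
\dist(c,D)\le\norm{\hat c-c}=\norm{\Delta(x,w(c))-\Delta(x,\hat y)}\le\tfrac12\dist(c,D).
\]
Hence $c\in D$.
\end{proof}

In particular, we obtain a nonlinear Farkas lemma. For small $(x,b)$ with $x\in\Omega$, system \eqref{eq:Gamma} has a solution in $V$ if and only if the vector $c$ with $\beta(x,c)=b$ satisfies $\lambda^\top c\ge0$ whenever $A^\top\lambda=0$ and $\lambda_I\ge0$.

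\subsection{Necessity of RCPLD}\label{sec:nec}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lin} gives (a)$\Rightarrow$(b). It also gives (a)$\Rightarrow$(d), since RCPLD is preserved when inequalities are deleted. The implication (b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a): By (P1) and the Lipschitz linearization, there is $\kappa>0$ such that
\begin{equation}\label{eq:aubin}
\dist(y,\Gamma(x,b'))\le\kappa\norm{b-b'}
\end{equation}
whenever $x\in\Omega$, $y\in\Gamma(x,b)$, and $y'\in\Gamma(x,b')$ for small $x,b,b',y,y'$. Let $K$ be balanced modulo $J$. Put $H:=h_{K\cup J}$ and $N:=\ker\nabla_yH(0,0)^\top$. The space $N$ is spanned by finitely many vectors $\lambda$ with $\lambda_K\ge0$.

Fix such a vector $\lambda$, a small point $(x,y)$ with $x\in\Omega$, and $\xi\in\R^m$. Let $u:=\nabla_yH(x,y)\xi$. Define $b_i(t):=h_i(x,y+t\xi)$ for $i\in K\cup J$. For the remaining indices, let $b_i(t)$ be a constant slightly larger than $h_i(x,y)$. Then $y+t\xi\in\Gamma(x,b(t))$ for small $t\ge0$. By \eqref{eq:aubin}, there are $y_t\in\Gamma(x,b(t))$ with $\norm{y_t-y}\le\kappa t\norm u+o(t)$. Since $\lambda_K\ge0$,
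\[
\lambda^\top\bigl(H(x,y_t)-H(x,y)\bigr)\le\lambda^\top\bigl(H(x,y+t\xi)-H(x,y)\bigr).
\]
Divide by $t$, let $t\downarrow0$, and repeat the argument with $-\xi$. This gives
\[
|\lambda^\top u|\le\kappa\,\norm{\nabla_yH(x,y)^\top\lambda}\,\norm u.
\]
The factor in front of $\norm u$ tends to zero as $(x,y)\to0$. Hence, for small $(x,y)$ with $x\in\Omega$, the range of $\nabla_yH(x,y)$ meets $N$ only in $0$. The rank of $\nabla_yH(x,y)$ is therefore at most that of $\nabla_yH(0,0)$, and Lemma~\ref{lem:bal} applies.

(d)$\Rightarrow$(a): Choose $B$ as in (i), and consider the subsystem of equations. For small $(x,y)$ with $x\in\Omega$, the level set of $h_J(x,\cdot)$ through $y$ is locally homeomorphic to $\R^{m-|B|}$. If $\nabla_yh_J(x,y)$ had rank larger than $|B|$, this set would locally lie in a manifold of smaller dimension, contrary to invariance of domain. This proves (ii).

It suffices to verify (iii) for minimal sets $K$. For such $K$, the relation $\lambda$ of $(a_i)_{i\in K\cup B}$ is unique up to scaling, and its entries on $K$ are positive. In particular, deleting any index of $K$ leaves an independent family. From now on, all symbols refer to the subsystem $K\cup J$. The map $c\mapsto c_{K\cup B}$ identifies $D$ with the half-space $\{s\in\R^{K\cup B}\mid\lambda^\top s\ge0\}$, and it identifies the range of $A$ with the boundary.

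For small $x\in\Omega$ and $z$, put $b:=\beta(x,Az)$ and $y:=\theta_x(z):=\Psi(x,Az,z)$. Then $y\in\Gamma(x,b)$. Let $K':=\{i\in K\mid h_i(x,y)=b_i\}$, and suppose that $(\nabla_yh_i(x,y))_{i\in K'\cup B}$ is independent. The implicit function theorem gives a continuous map $s\mapsto y(s)$, defined near $b_{K\cup B}$, with $y(b_{K\cup B})=y$ and $h_i(x,y(s))=s_i$ for $i\in K'\cup B$. With $b(s):=(s,h_{J\setminus B}(x,y(s)))$, we have $y(s)\in\Gamma(x,b(s))$. Thus $s\mapsto\beta(x,\cdot)^{-1}(b(s))$ maps an open ball of $\R^{K\cup B}$ continuously and injectively into the half-space $D$, and its image contains the boundary point $Az$. This contradicts invariance of domain.

It follows that $K'=K$, that $b=h(x,y)$, and that $(\nabla_yh_i(x,y))_{i\in K\cup B}$ is dependent. As $y$ determines $b$, the map $\theta_x$ is injective. It remains to show that its image contains a fixed neighborhood of $0$. Fix a small closed ball $\mathbb B$ around $0$. Since $\theta_0(0)=0\notin\theta_0(\partial\mathbb B)$, there is an open ball $\mathbb U$ around $0$ which contains $\theta_x(0)$ and misses $\theta_x(\partial\mathbb B)$ for all small $x\in\Omega$. The set $\theta_x(\mathbb B)\cap\mathbb U$ is nonempty and closed in $\mathbb U$. It is open by invariance of domain, so it equals $\mathbb U$. This proves (iii).
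\end{proof}

We close the section with two examples. The first shows that $PC^1$ cannot be replaced by $C^1$, even for a single feasible set.

\begin{example}
The set $\{y\in\R^3\mid y_3\le0,\ y_3-y_1y_2\le0\}$ satisfies MFCQ, and hence RCPLD. Its tangent cone at the origin is a half-space. At $(t,0,0)$ with $t\ne0$, the tangent cone is the proper wedge $\{\xi\mid\xi_3\le0,\ \xi_3\le t\xi_2\}$. A polyhedron whose tangent cone at some point is a half-space coincides with a half-space near that point. So no $C^1$ diffeomorphism maps our set onto a polyhedron near the origin.
\end{example}

The second shows that the constraints cannot be matched one by one, even under CRCQ and MFCQ together. It adapts the standard example of a nonregular triangulation, see \citet{DRS}.

\begin{example}
For $x\in\R$, $y\in\R^3$, and indices $i$ modulo $3$, consider the six inequalities
\[
h_i(x,y):=y_i\le b_i,\qquad h_i'(x,y):=y_1+y_2+y_3+y_i+xy_{i+1}\le b_i'.
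\]
At the origin, MFCQ holds and any three gradients are independent, so CRCQ holds as well. Take $x>0$, $b_i=0$, and $b_i'=-x$. The point with $y_{i+1}=-x$ and all other coordinates zero is feasible. At this point, the constraints $h_i$ and $h'_{i-1}$ are active while $h_i'$ is not.

Suppose that the linearized system with some right-hand side $(c,c')$ had feasible points with these three patterns. Put $\delta_i:=c_i'-c_i$. The slacks at a point $z$ satisfy $s_j'-s_j=\delta_j-(z_1+z_2+z_3)$ for all $j$. So the $i$-th pattern gives $\delta_i-\delta_{i-1}=s_i'+s_{i-1}>0$. Summing over $i$ yields a contradiction.
\end{example}

\section{Applications}\label{sec:app}

\subsection{Parametric optimization}

For a continuously differentiable function $f\colon\R^n\times\R^m\to\R$, let $\varphi(x)$ and $S(x)$ be the optimal value and the solution set of
\[
\min_y\{f(x,y)\mid y\in\Gamma(x)\}.
\]
We say that the \emph{constraints are convex} if each $h_i(x,\cdot)$ is convex for $i\in I$ and affine for $i\in J$. The \emph{problem is convex} if, in addition, each $f(x,\cdot)$ is convex.

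\subsubsection{Feasible sets}

\begin{corollary}\label{cor:feas}
Let RCPLD hold at the origin w.r.t.\ $\Omega$. In the setting of Theorem~\ref{thm:lin}, define the $PC^1$ germ $c(\cdot)$ by $\beta(x,c(x))=0$, and put $X_0:=\{x\in\Omega\mid c(x)\in D\}$. Then the following holds for small $x\in\Omega$, provided that $V$ is small enough.
\begin{itemize}
\item[(a)] Near the origin, $\Psi(x,c(x),\cdot)$ maps $P(c(x))$ onto $\Gamma(x)$. Moreover, $\Gamma(x)\cap V\ne\varnothing$ if and only if $x\in X_0$.
\item[(b)] For $x\in X_0$ and $y\in V$, there is a point $\pi_0(x,y)\in\Gamma(x)$, depending continuously on $(x,y)$, with $\norm{\pi_0(x,y)-y}\le\kappa\rho(h(x,y))$.
\item[(c)] If the constraints are convex, then $x\in\dom\Gamma$ implies $x\in X_0$. In particular, $\Gamma$ is R-regular at the origin w.r.t.\ $\Omega\cap\dom\Gamma$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:lin} for $b=0$. Part (b) is Corollary~\ref{cor:retr} with $\omega=(x,0,w(c(x)))$.

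For (c), take any $\hat y\in\Gamma(x)$. For $t\in[0,1]$, put $b^t:=(1-t)h(x,0)$ and define $c^t$ by $\beta(x,c^t)=b^t$. The set $\{t\mid c^t\in D\}$ is closed. It contains $0$ because $0\in\Gamma(x,b^0)\cap V$. Suppose that its maximum $t$ is less than $1$. By convexity, $(1-s)w(c^t)+s\hat y\in\Gamma(x,(1-s)b^t)\cap V$ for small $s>0$. By Theorem~\ref{thm:lin}(b), this contradicts the maximality of $t$. Hence $c(x)=c^1\in D$.
\end{proof}

Theorem~3.3 of \citet{MM} requires local boundedness and RCPLD at every point of $\{\bar x\}\times\Gamma(\bar x)$, and the authors note that their proof does not give a one-point version. Part (c) supplies such a version for jointly $C^1$ data, whereas their theorem needs only continuity in $x$. If RCPLD does hold on the whole feasible set, then convexity can be replaced by connectedness.

\begin{theorem}\label{thm:hom}
Let $\Gamma$ be locally bounded at $\bar x\in\Omega\subset\dom\Gamma$, and let RCPLD hold w.r.t.\ $\Omega$ at each point of $\{\bar x\}\times\Gamma(\bar x)$. Then $\Gamma(\bar x)$ has finitely many connected components, and for each $x\in\Omega$ near $\bar x$, the set $\Gamma(x)$ is homotopy equivalent to the union of some of them. If $\Gamma(\bar x)$ is connected, then $\Gamma$ is R-regular w.r.t.\ $\Omega$ at each point of $\{\bar x\}\times\Gamma(\bar x)$.
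\end{theorem}
\begin{proof}
The compact set $\Gamma(\bar x)$ is locally connected by Corollary~\ref{cor:feas}(a), so it has finitely many components $Z$. Choose disjoint open neighborhoods $O_Z$ of them. Since $\Gamma$ is locally bounded with closed graph, $\Gamma(x)$ is the union of the sets $\Gamma_Z(x):=\Gamma(x)\cap O_Z$ for $x$ near $\bar x$. For the same reason, $\Gamma_Z(x)$ lies in any given neighborhood of $Z$ once $x$ is close enough to $\bar x$.

Fix $Z$, and cover it by finitely many neighborhoods $V_j\subset O_Z$ of its points as in Corollary~\ref{cor:feas}, with associated sets $X_j$ and maps $\pi_j$. If $y\in Z\cap V_i\cap V_j$ and $x\in X_i$ is close to $\bar x$, then $\pi_i(x,y)\in\Gamma(x)\cap V_j$, so $x\in X_j$. As $Z$ is connected, all sets $X_j$ coincide near $\bar x$ with $X_Z:=\{x\in\Omega\mid\Gamma_Z(x)\ne\varnothing\}$. If $Z=\Gamma(\bar x)$, then $X_Z$ coincides locally with $\Omega$, and R-regularity follows from Corollary~\ref{cor:feas}(b).

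Choose continuous functions $\chi_j\colon\R^m\to[0,1]$ with compact support in $V_j$ such that the interiors of the sets $\{\chi_j=1\}$ cover $Z$. For $x\in X_Z$ near $\bar x$, let $\Theta_x$ be the composition, in a fixed order, of the maps
\[
y\mapsto y+\chi_j(y)(\pi_j(x,y)-y).
\]
Each factor fixes $\Gamma(x)$ pointwise. Its displacement tends to zero uniformly as $x\to\bar x$ and $\dist(y,Z)\to0$. Hence there is a neighborhood $O'$ of $Z$ such that, for all $x\in X_Z$ near $\bar x$ and all starting points in $O'$, some factor is applied at a point with $\chi_j=1$. After shrinking $O'$, the map $\Theta_x$ is thus a retraction of $O'$ onto $\Gamma_Z(x)$. For $x$ close to $\bar x$, the homotopies
\[
\Theta_{\bar x}\bigl((1-t)y+t\Theta_x(y)\bigr)\ \text{ on }Z,\qquad
\Theta_x\bigl((1-t)y+t\Theta_{\bar x}(y)\bigr)\ \text{ on }\Gamma_Z(x)
\]
are well defined. They show that $\Theta_x|_Z$ and $\Theta_{\bar x}|_{\Gamma_Z(x)}$ are homotopy inverses.
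\end{proof}

Components can disappear, as in \citet[Example~3.7]{MM}. In contrast to the result of \citet{GJR} under MFCQ, one cannot expect homeomorphisms: the set $\{y\in\R^2\mid1\le\norm y^2\le1+x\}$ is a circle for $x=0$ and an annulus for $x>0$.

\subsubsection{Solution mappings and optimal values}

Let $\bar y\in S(\bar x)$, and normalize $f(\bar x,\bar y)=0$. As in \citet{MM}, RCPLD$_S$ denotes RCPLD for the system extended by the active inequality $f\le0$. R-regularity of $S$ refers to its description by $y\in\Gamma(x)$ and $f(x,y)-\varphi(x)\le0$. With $a_0:=\nabla_yf(\bar x,\bar y)$, put $\vartheta(c):=\inf\{a_0^\top z\mid z\in P(c)\}$ and
\[
S_\varepsilon(x):=\{y\in\Gamma(x)\mid f(x,y)\le\varphi(x)+\varepsilon\},\qquad
\hat S_\varepsilon(c):=\{z\in P(c)\mid a_0^\top z\le\vartheta(c)+\varepsilon\}.
\]

\begin{theorem}\label{thm:LP}
Let RCPLD$_S$ hold at $(\bar x,\bar y)=(0,0)\in\gph S$ w.r.t.\ $\Omega\subset\dom\Gamma$. Suppose that the problem is convex, or that $S$ is inner semicontinuous at this point w.r.t.\ $\Omega$. Then the following assertions hold.
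\begin{itemize}
\item[(a)] There are a $PC^1$ germ $c(\cdot)$ and a $PC^1$ change of variables $y=\Xi(x,\varepsilon,z)$ such that, for all small $(x,\varepsilon,z)$ with $x\in\Omega$,
\[
\Xi(x,\varepsilon,z)\in S_\varepsilon(x)\quad\Longleftrightarrow\quad z\in\hat S_\varepsilon(c(x)).
\]
\item[(b)] The mapping $S$ is R-regular at the origin w.r.t.\ $\Omega$, and $S(x)\neq\varnothing$ for small $x\in\Omega$.
\item[(c)] For small $x\in\Omega$, the function $\varphi$ is the maximum of finitely many $C^1$ functions.
\end{itemize}
\end{theorem}
\begin{proof}
RCPLD holds for the original constraints, and it is a constraint qualification \citep{AHSSa}. Hence Lagrange multipliers exist at the origin. They are dual feasible for the linear programs defining $\vartheta$. So these programs are solvable for all $c\in D$, and $\vartheta$ is continuous and piecewise linear on $D$. Let $w(c)$ be the element of least norm in $\hat S_0(\Pi_Dc)$. By (P2) for the extended matrix, $w$ is a selection of $P$. Take the corresponding germ $c(\cdot)$ from Corollary~\ref{cor:feas}, and put $y(x):=w(c(x))$. Under either hypothesis, that corollary gives $c(x)\in D$, and so $y(x)\in\Gamma(x)$, for small $x\in\Omega$.

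The extended linear system $a_0^\top z\le c_0$, $z\in P(c)$ is solvable exactly if $c\in D$ and $c_0\ge\vartheta(c)$, and then $w(c)$ solves it. We may therefore apply Theorem~\ref{thm:lin} to the extended system with the selection $(c_0,c)\mapsto w(c)$. The map \eqref{eq:beta} then sends
\[
\bigl(a_0^\top y(x)+\varepsilon,\ c(x)\bigr)\quad\text{to}\quad\bigl(f(x,y(x))+\varepsilon,\ 0\bigr).
\]
Theorem~\ref{thm:lin}(b), used for small $\varepsilon<0$, shows that $y(x)$ minimizes $f(x,\cdot)$ over $\Gamma(x)\cap V$. Either convexity or inner semicontinuity now yields $f(x,y(x))=\varphi(x)$. This proves (a) with
\[
\Xi(x,\varepsilon,z):=\Psi\bigl(x,(a_0^\top y(x)+\varepsilon,c(x)),z\bigr).
\]
Corollary~\ref{cor:retr} for the extended system, with $\omega=(x,(\varphi(x),0),y(x))$, gives (b).

For (c), let $\mathcal K$ consist of all $K\subset I$ such that $(a_i)_{i\in K\cup B}$ is independent and $a_0+\sum_{i\in K\cup B}\lambda_ia_i=0$ for some $\lambda$ that is positive on $K$. For $K\in\mathcal K$, RCPLD$_S$ and Lemma~\ref{lem:dep} give
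\[
f(x,y)=\Phi_K\bigl(x,h_{K\cup B}(x,y)\bigr)\qquad\text{for small }(x,y)\text{ with }x\in\Omega.
\]
At the origin, the derivative of $\Phi_K$ w.r.t.\ the argument $h_i$, $i\in K$, equals $-\lambda_i<0$. Thus $\varphi(x)=f(x,y(x))\ge\Phi_K(x,0)$, with equality if $h_K(x,y(x))=0$. The point $y(x)$ solves the linear program with right-hand side $c(x)$. By its optimality conditions and Carath\'eodory's theorem, some $K\in\mathcal K$ consists of constraints active in that program. For this $K$, \eqref{eq:slack} gives $h_K(x,y(x))=0$. Hence $\varphi(x)=\max_{K\in\mathcal K}\Phi_K(x,0)$.
\end{proof}

The same $\varepsilon$ appears on both sides of (a). Thus the epigraph forms of the nonlinear and the linear program are locally equivalent, and the optimality gap is preserved exactly.

\subsection{Bilevel optimization}

Let $F$ be continuously differentiable and $X\subset\R^n$ closed. Consider the optimistic problem
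\begin{equation}\label{eq:BPP}
\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\}.
\end{equation}
It is \emph{partially calm} at a local minimizer if, for some $\kappa>0$, this point locally minimizes $F+\kappa(f-\varphi)$ subject to $x\in X$ and $y\in\Gamma(x)$, see \citet[Proposition~3.3]{YZ}.

\begin{theorem}
Let the origin be feasible for \eqref{eq:BPP}, and let the assumptions of Theorem~\ref{thm:LP} hold with $\Omega=\dom\Gamma$. Near the origin, the $PC^1$ change of variables $y=\Xi(x,0,z)$ transforms \eqref{eq:BPP} into the problem
\[
\min_{x,z}\bigl\{F(x,\Xi(x,0,z))\bigm| x\in X\cap\dom\Gamma,\ z\in\hat S_0(c(x))\bigr\},
\]
whose lower level is a linear program with the parameter only in its right-hand side. If the origin is a local minimizer of \eqref{eq:BPP}, then \eqref{eq:BPP} is partially calm there.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:LP}(a) with $\varepsilon=0$. By Theorem~\ref{thm:LP}(b), for small $(x,y)$ with $x\in X$ and $y\in\Gamma(x)$, there is $\hat y\in S(x)$ with $\norm{\hat y-y}\le\kappa(f(x,y)-\varphi(x))$. This point is small by Theorem~\ref{thm:LP}(c), so $F(x,\hat y)\ge F(0,0)$. The local Lipschitz continuity of $F$ gives the second claim.
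\end{proof}

Under inner semicontinuity, the statement on partial calmness is \citet[Theorem~4.19(b)]{MM}. In the convex case, it improves part (a) of that theorem, since local boundedness is not needed and RCPLD$_S$ is required at one point only. Finally, connectedness of the solution sets and continuity of the optimal value can replace convexity in their existence result for pessimistic solutions \citep[Theorem~4.16]{MM}.

\begin{theorem}
Let $X\subset\dom\Gamma$ be nonempty and compact, let $\Gamma$ be locally bounded at each point of $X$, and let $\varphi|_X$ be continuous. Suppose that $S(x)$ is connected for each $x\in X$, and that RCPLD$_S$ holds w.r.t.\ $X$ at each point of $\gph S\cap(X\times\R^m)$. Then the function $x\mapsto\max\{F(x,y)\mid y\in S(x)\}$ attains its minimum on $X$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:hom} to the mapping $(x,t)\mapsto\{y\in\Gamma(x)\mid f(x,y)\le t\}$, with the graph of $\varphi|_X$ in the role of $\Omega$. By R-regularity and the continuity of $\varphi|_X$, the mapping $S$ is inner semicontinuous w.r.t.\ $X$ at each point of its graph over $X$. The function in question is therefore lower semicontinuous on the compact set $X$.
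\end{proof}

\section{Conclusions}\label{sec:con}

For systems with inequalities, RCPLD plays the role that constant rank plays for equations: it is necessary and sufficient for equivalence with the linearization. The equivalence is piecewise smooth, and in general it respects the feasible sets but not their faces. For lower level problems that are convex or have an inner semicontinuous solution mapping, RCPLD$_S$ leads back to linear programs with right-hand side perturbations. Our normal form is local in $y$. Along a compact feasible set, we have determined only the homotopy type of the nearby feasible sets, and we leave their classification up to bi-Lipschitz homeomorphism open.

\end{document}
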